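\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for\\ Random-Walk Decentralized Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-walk methods train a shared model without a server by passing it from client to client. In LoDMeta, the meta-learning algorithm of Yang and Kwok, every client keeps its own Adam buffers and adds Gaussian noise to its updates. The main theorem for this algorithm states that $O(n/\eps^2)$ iterations, times a spectral factor, bring the expected squared meta-gradient norm to $O(\eps)$. We give a short, self-contained proof. One change of variables absorbs all local momenta and the memory of the walk, leaving stochastic gradient descent with martingale noise and a small bias. The original statement does not say how to set Adam's stabilizing constant $\lambda$. We show that it is false when $\lambda$ is held fixed. For an explicit accuracy-dependent $\lambda$, we prove it with the stated learning rates and iteration count, with the privacy noise included, and without assuming bounded gradients.
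\end{abstract}

\section{Introduction}

In decentralized meta-learning, $n$ clients with related tasks look for a common initialization that each of them can adapt in a few gradient steps \cite{finn}. A random-walk method needs only one active client at a time, which makes it attractive when communication is scarce. An adaptive optimizer reduces this advantage, because its momentum and preconditioner normally travel with the model. LoDMeta \cite{yk} leaves them with the clients and transmits only a perturbed model.

Yang and Kwok \cite[Theorem 4.3]{yk} state that, with inner learning rate $\alpha=1/(8KM)$ and outer learning rate $\eta=1/(80M_{meta})$, LoDMeta satisfies
\begin{equation}\label{eq:claim}
\min_{0\le t\le T}\E\|\nabla\Ls(w_t)\|^2=O(\eps)
\quad\text{with}\quad
T=O\Big(\max\Big\{\frac{n}{\eps^2[\log(1/\sigma_2)]^2},\ \frac{n}{\eps^2}\Big\}\Big).
\end{equation}
Here $K$ is the number of inner steps, $M$ and $M_{meta}$ are smoothness parameters, and $\sigma_2$ is the second largest eigenvalue of the walk. Their argument is the only earlier one we know of. It compares each gradient with one taken a mixing window earlier, runs a recursion over the clients' last visit times, and controls the preconditioners by logarithmic sums. It also departs from the stated setting: it omits the perturbation, treats the preconditioner as a running sum, uses a uniform gradient bound, and finally lets $\eta$ depend on $\eps$.

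We replace these three devices by one algebraic identity. Our contributions are the following.
\begin{itemize}
\item We show that LoDMeta is, after a shift of the iterate, stochastic gradient descent (SGD) with martingale noise and an explicit remainder (Lemma~\ref{lem:id}).
\item We deduce (\ref{eq:claim}) from a single descent inequality (Theorem~\ref{thm:conv}). The result covers the algorithm as written and all momentum parameters, and it uses only three of the five conditions on the loss in \cite{yk}.
\item We settle the role of the hyper-parameter $\lambda$, which (\ref{eq:claim}) leaves open. Read as a claim about a fixed $\lambda$, (\ref{eq:claim}) is false (Proposition~\ref{prop:lower}). Every correct version must let $\lambda$ grow as $\eps\to0$, and Theorem~\ref{thm:conv} specifies how.
\end{itemize}

\section{Related works}

\subsection{Random-Walk Decentralized Optimization}

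Adaptive optimizers along a random walk are studied in \cite{sun,triastcyn}. Even \cite{even} analyzes plain Markov chain SGD without bounded gradients, using a delay of the order of the mixing time. We use the Poisson equation instead. This classical tool \cite{mp,bmp} was applied to nonconvex finite-time bounds by Karimi et al.\ \cite{karimi}, under uniformly bounded noise. Closest to our technique is the work of Kar et al.\ \cite{kar}, who combine the Poisson equation with localization to treat unbounded Markovian noise. Their results concern SGD on globally smooth objectives that satisfy the Polyak--\L ojasiewicz condition.

\subsection{Momentum and Adaptive Optimizers}

Shifting the iterate by a multiple of the momentum is a standard device for the heavy-ball method \cite{gfj,yan}. We apply it to the sum of the $n$ local buffers. Analyses of Adam with a large stabilizing constant go back at least to \cite{zaheer}, and preconditioners that differ between clients are known to cause bias \cite{chen,wang}.

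To dispense with bounded gradients, we borrow three further ideas: bounding gradients by function values \cite{khaled}, stopping the trajectory when it leaves a sublevel set \cite{lrj}, and absorbing the noise into the descent term through an exponential moment \cite{liu}. Adding a small quadratic to the objective is also a familiar step in stationarity bounds \cite{nesterov}. Our contribution is the combination of these tools for LoDMeta. We prove every estimate we need, apart from textbook inequalities.

\section{Proposed Approach}

\subsection{Problem Formulation}

Client $i\in\{1,\dots,n\}$, $n\ge2$, holds support data $\xi_i^s$ and query data $\xi_i^q$. For $w\in\R^d$, let
\[
u_0^i(w)=w,\qquad u_{k+1}^i(w)=u_k^i(w)-\alpha\nabla\ell(u_k^i(w);\xi_i^s),\qquad f_i(w)=\ell(u_K^i(w);\xi_i^q).
\]
The objective is $\Ls=\frac1n\sum_if_i$, and the meta-gradient of client $i$ is $G_i=\nabla f_i$.

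LoDMeta \cite[Algorithm 2]{yk} has hyper-parameters $\eta,\lambda>0$ and $\theta,\beta\in[0,1)$. It starts from any model $w_0$ and any client $i_0$, with buffers $m_{-1}^i=v_{-1}^i=0$. In iteration $t$, client $i=i_t$ computes $g_t=G_i(w_t)$ and sets
\[
m_t^i=\theta m_{t-1}^i+(1-\theta)g_t,\qquad
v_t^i=\beta v_{t-1}^i+(1-\beta)g_t^2,\qquad
w_{t+1}=w_t-\eta\,\frac{m_t^i+\nu_t}{(v_t^i+\lambda)^{1/2}},
\]
where the operations are coordinatewise. All other buffers stay unchanged. The perturbations $\nu_t\sim\mathcal N(0,s^2I)$ are independent of each other and of the walk. Their variance $s^2>0$ is determined by the privacy level, which is fixed and distinct from the accuracy $\eps$. The next client is $j$ with probability $P_{ij}$.

As is implicit in \cite{yk}, the walk is irreducible and has the uniform stationary distribution, so $P$ is doubly stochastic. Let $\sigma_2<1$ be the second largest eigenvalue of $(P+P^\top)/2$. For a reversible walk this is the second largest eigenvalue of $P$, and in general it is at most the second largest singular value of $P$. Put
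\[
\tau=\max\{1,(1-\sigma_2)^{-1}\}.
\]
For $\sigma_2\in(0,1)$, the inequality $e^x-1\ge x$ gives $\tau\le1+1/\log(1/\sigma_2)$. Hence $O(n\tau^2/\eps^2)$ iterations are within the budget of (\ref{eq:claim}).

\subsection{Removing the Local Momenta}

Write $m_t=m_t^{i_t}$, $v_t=v_t^{i_t}$, $\gamma=\eta/\sqrt\lambda$ and $D_t=\operatorname{diag}(1+v_t/\lambda)^{-1/2}$. Then $0\preceq D_t\preceq I$ and
\[
w_{t+1}=w_t-\gamma D_t(m_t+\nu_t).
\]
Only one momentum buffer changes in iteration $t$, so
\begin{equation}\label{eq:mom}
\frac{\theta}{1-\theta}\sum_i(m_t^i-m_{t-1}^i)=\theta\,(g_t-m_{t-1}^{i_t})=g_t-m_t .
\end{equation}
Thus the gap between gradient and momentum telescopes, however stale the buffers are.

\subsection{Removing the Memory of the Walk}

For a tuple $x=(x_1,\dots,x_n)$ of vectors in $\R^d$, write $(Px)_i=\sum_jP_{ij}x_j$ and $|x|^2=\frac1n\sum_i\|x_i\|^2$. The matrix $P$ preserves the subspace $\sum_ix_i=0$. On this subspace, the quadratic form of $I-P$ is at least $|x|^2/\tau$, so $I-P$ has an inverse of norm at most $\tau$. Therefore the Poisson equation
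\begin{equation}\label{eq:poisson}
H_i(w)-(PH(w))_i=G_i(w)-\nabla\Ls(w),\qquad i=1,\dots,n,
\end{equation}
has a unique zero-sum solution $H(w)$, which is a fixed linear function of $G(w)=(G_i(w))_i$. Centering a tuple does not increase its norm, and $\|x_i\|\le\sqrt n\,|x|$. It follows that
\begin{equation}\label{eq:H}
\|H_i(w)\|\le\sqrt n\,\tau\,|G(w)|,\qquad
\|H_i(w)-H_i(w')\|\le\sqrt n\,\tau\,|G(w)-G(w')|.
\end{equation}

\begin{lemma}\label{lem:id}
The shifted iterate $z_t=w_t-\gamma\big(\frac{\theta}{1-\theta}\sum_im_{t-1}^i+H_{i_t}(w_t)\big)$ satisfies
\[
z_{t+1}=z_t-\gamma\big(\nabla\Ls(w_t)+\zeta_t+e_t\big),
\]
where
\[
\zeta_t=D_t\nu_t+H_{i_{t+1}}(w_t)-(PH(w_t))_{i_t},\qquad
e_t=(D_t-I)m_t+H_{i_{t+1}}(w_{t+1})-H_{i_{t+1}}(w_t).
\]
\end{lemma}
\begin{proof}
By (\ref{eq:mom}), $(z_t-z_{t+1})/\gamma=D_t(m_t+\nu_t)+g_t-m_t+H_{i_{t+1}}(w_{t+1})-H_{i_t}(w_t)$. By (\ref{eq:poisson}), $g_t-H_{i_t}(w_t)=\nabla\Ls(w_t)-(PH(w_t))_{i_t}$.
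\end{proof}

Let $\gF_t=\sigma(i_0,\dots,i_t,\nu_0,\dots,\nu_{t-1})$. The quantities $w_t$, $z_t$, $m_t$ and $D_t$ are $\gF_t$-measurable, so $\E[\zeta_t\mid\gF_t]=0$. The lemma therefore puts LoDMeta in the form of the standard nonconvex SGD analysis \cite{gl}.

\section{Theoretical Analysis}

\subsection{Analysis of the Convergence Rate and Communication Cost}

We use conditions (i)--(iii) of \cite[Assumption 4.1]{yk}. The other two conditions there, on gradient variance and on the difference between support and query gradients, are not needed.

\begin{assumption}\label{as}
For every $\xi$, the loss $\ell(\cdot;\xi)$ (i) is bounded below, (ii) has an $M$-Lipschitz gradient, and (iii) has a $\rho$-Lipschitz Hessian in the spectral norm.
\end{assumption}

Subtracting constants, we may assume that $\inf_u\ell(u;\xi_i^q)=0$ for every $i$. Let $\Delta=\max_if_i(w_0)$ be the initial loss. As observed in \cite{fallah,ji}, the meta-gradient need not be globally Lipschitz. The following variant of their estimates is enough for us.

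\begin{proposition}\label{prop:lip}
Under Assumption~\ref{as} with $\alpha=1/(8KM)$, for all $i$, $w$ and $w'$:
\begin{enumerate}
\item[(a)] $\|G_i(w)\|^2\le3Mf_i(w)$;
\item[(b)] $\|G_i(w)-G_i(w')\|\le\big(2M+\rho\sqrt{f_i(w)/M}\big)\|w-w'\|$;
\item[(c)] $\|G_i(w)\|\le\sqrt{3M\Delta}+2M\|w-w_0\|$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as} hold, let $\alpha=1/(8KM)$, and fix any $\eta>0$, $s>0$ and $\theta,\beta\in[0,1)$. There is $c_0\in(0,1]$, depending only on $M,\rho,\Delta,\eta,\theta$ and $ds^2$, with the following property. For all $c\in(0,c_0]$ and $\eps\in(0,1]$, LoDMeta with
\[
\lambda=\Big(\frac{\eta\,n\tau^2}{c\,\eps}\Big)^2
\qquad\text{and}\qquad
T=\Big\lceil\frac{n\tau^2}{c\,\eps^2}\Big\rceil
\]
satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Ls(w_t)\|^2\le42(1+\Delta)\,\eps .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lip} and \ref{app:conv}. Taking $c=c_0$ and $\eta=1/(80M_{meta})$ gives (\ref{eq:claim}), with constants that do not depend on $n$ or $P$. For $\eps>1$, (\ref{eq:claim}) already holds at $t=0$ by Proposition~\ref{prop:lip}(a). The formula for $M_{meta}$ in \cite{yk} involves a point $w$. Since $\eta$ and $s$ are arbitrary in Theorem~\ref{thm:conv}, it can be evaluated at any fixed point, or replaced by any upper bound. Each iteration transmits one model, so $T$ is also the total communication cost.

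\subsection{Analysis of the Stabilizing Constant}

The dependence of $\lambda$ on $\eps$ cannot be removed.

\begin{proposition}\label{prop:lower}
Let $d=1$, $w_0=1$, $\ell(w;\xi)=\log\cosh w$ for every $\xi$, $M=1$ and $\alpha=1/(8K)$. For all $n,P,K,\eta,\theta,\beta,\lambda,s$ and every $t\ge0$,
\[
\E|\Ls'(w_t)|^2\ge\frac13\tanh^2\Big(\frac{\eta s}{3\sqrt{1+\lambda}}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. This example meets all five conditions of \cite[Assumption 4.1]{yk}, and its gradients and $M_{meta}$ are uniformly bounded. With the prescribed $\eta$ and $s$, the conclusion of (\ref{eq:claim}) therefore requires $\lambda=\Omega(1/\eps)$ as $\eps\to0$, for any number of iterations.

\section{Conclusion}

The local momenta and the correlations of the walk both enter LoDMeta through telescoping terms, and one shift of the iterate removes them together. The convergence rate stated by Yang and Kwok then follows from a single descent inequality, once the stabilizing constant is chosen according to the target accuracy. Such a choice is necessary.

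\appendix

\section{Possible Limitations}

We prove that $\lambda$ of order $\eps^{-2}$ suffices and that order $\eps^{-1}$ is necessary, and we do not close this gap. For our choice of $\lambda$, the preconditioner is typically close to a multiple of the identity, so the theorem shows no advantage of adaptivity over SGD. The separate privacy theorem of \cite{yk} is neither used nor examined here.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

Fix $i$ and let $a=e^{1/8}$, so that $(1+\alpha M)^K\le a$ and $a^2<3/2$. By the chain rule, $G_i=Jp$, where
\[
J(w)=\prod_{k=0}^{K-1}\big(I-\alpha\nabla^2\ell(u_k^i(w);\xi_i^s)\big),\qquad p(w)=\nabla\ell(u_K^i(w);\xi_i^q).
\]
Each $u_k^i$ is $a$-Lipschitz, so $p$ is $aM$-Lipschitz. Also $\|J\|\le a$, and changing one factor at a time shows that $J$ is Lipschitz with constant $K\alpha\rho a^2=\rho a^2/(8M)$. A gradient step with step size $1/M$ from $u_K^i(w)$ lowers the nonnegative query loss by at least $\|p(w)\|^2/(2M)$. Hence $\|p\|^2\le2Mf_i$, which gives (a). Part (b) follows from
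\[
G_i(w)-G_i(w')=\big(J(w)-J(w')\big)p(w)+J(w')\big(p(w)-p(w')\big),
\]
and part (c) from $\|G_i(w)\|\le a\|p(w_0)\|+a^2M\|w-w_0\|$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Below, $C\ge1$ denotes a constant that may change from line to line and depends only on $M,\rho,\Delta,\eta,\theta$ and $ds^2$. In particular, it does not depend on $c$. We require $c$ to be small at finitely many places, and these requirements define $c_0$.

Put $N=n\tau^2$ and $\mu=c\eps\le1$. Then $\gamma N=\mu$ and $1\le\gamma T\eps\le2$. Our potential is
\[
\Psi(w)=1+\Ls(w)+\mu\|w-w_0\|^2 .
\]
Averaging Proposition~\ref{prop:lip}(a) and (b) over $i$ gives $|G(w)|\le C\sqrt{\Psi(w)}$ and $|G(w)-G(w')|\le C\sqrt{\Psi(w)}\|w-w'\|$. We also have $\|\nabla\Psi-\nabla\Ls\|\le2\sqrt{\mu\Psi}$. Together with (\ref{eq:H}) and Proposition~\ref{prop:lip}(c), this yields, for all $i$, $w$ and $w'$,
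\begin{gather}
\|\nabla\Psi(w)\|\le C\sqrt{\Psi(w)},\qquad \|H_i(w)\|\le C\sqrt{N\Psi(w)},\qquad \|G_i(w)\|\le C\sqrt{\Psi(w)/\mu},\label{eq:size}\\
\|\nabla\Psi(w)-\nabla\Psi(w')\|+N^{-1/2}\|H_i(w)-H_i(w')\|\le C\sqrt{\Psi(w)}\,\|w-w'\|.\label{eq:smooth}
\end{gather}
Let $R=5(1+\Delta)$ and $a_t=\nabla\Psi(z_t)$. Let $S$ be the first time $t\le T$ at which $\Psi(z_t)>R$, with $S=T$ if there is no such time. Note that $\{t<S\}\in\gF_t$.

\begin{lemma}\label{lem:err}
If $c$ is small enough, then $\Psi(z_0)\le\frac94(1+\Delta)$, and for $t<S$,
\[
\|\nabla\Ls(w_t)-a_t\|\le C\sqrt\mu,\qquad \|e_t\|\le C\sqrt\mu\,(1+\|\nu_t\|),\qquad \|\zeta_t-D_t\nu_t\|\le C\sqrt N .
\]
\end{lemma}
\begin{proof}
Let $Q_t=\max_{k\le t}\sqrt{\Psi(w_k)}$. Every buffer is a weighted sum of past gradients or of their squares, with nonnegative weights of total at most $1$. So (\ref{eq:size}) gives, for all $i$ and $k\le t$,
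\[
\|m_k^i\|\le\frac{CQ_t}{\sqrt\mu},\qquad \|v_k^i\|_\infty\le\frac{CQ_t^2}{\mu},\qquad
\|w_k-z_k\|\le C\gamma\Big(\frac n{\sqrt\mu}+\sqrt N\Big)Q_t\le C\sqrt\mu\,Q_t .
\]
By (\ref{eq:size}), $\sqrt\Psi$ is $C$-Lipschitz. Hence, for small $c$, we have $|\sqrt{\Psi(w_k)}-\sqrt{\Psi(z_k)}|\le Q_t/2$ for all $k\le t$. Taking $t=0$ gives the bound on $\Psi(z_0)$. For $t<S$ we get $Q_t\le\sqrt R+Q_t/2$, so $Q_t\le C$.

Now (\ref{eq:smooth}) gives $\|\nabla\Ls(w_t)-a_t\|\le2\sqrt\mu\,Q_t+C\|w_t-z_t\|\le C\sqrt\mu$, and (\ref{eq:size}) gives the bound on $\zeta_t-D_t\nu_t$. Since $1-(1+x)^{-1/2}\le x$ for $x\ge0$, we have $\|I-D_t\|\le\|v_t\|_\infty/\lambda\le C\gamma^2/\mu\le C\mu$. Therefore
\[
\|e_t\|\le C\mu\|m_t\|+C\sqrt N\,\gamma\,(\|m_t\|+\|\nu_t\|)\le C\sqrt\mu\,(1+\|\nu_t\|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Descent.} Let $t<S$. By Lemmas~\ref{lem:id} and \ref{lem:err}, $z_{t+1}=z_t-\gamma(a_t+\zeta_t+b_t)$ with
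\[
\|b_t\|\le C\sqrt\mu\,(1+\|\nu_t\|),\qquad \|a_t+\zeta_t+b_t\|\le C\sqrt N\,(1+\|\nu_t\|).
\]
Integrating (\ref{eq:smooth}) with $w=z_t$ gives $\Psi(z_t+y)\le\Psi(z_t)+\langle a_t,y\rangle+C\|y\|^2$ for every $y$. Using $-\langle a_t,b_t\rangle\le\frac12\|a_t\|^2+\frac12\|b_t\|^2$ and $\gamma N=\mu$, we obtain
\[
\Psi(z_{t+1})\le\Psi(z_t)-\frac\gamma2\|a_t\|^2-\gamma\langle a_t,\zeta_t\rangle+C\gamma\mu\,(1+\|\nu_t\|^2).
\]
Summing over $t<S$ and writing $X=-\gamma\sum_{t<S}\big(\langle a_t,\zeta_t\rangle+\frac14\|a_t\|^2\big)$,
\begin{equation}\label{eq:sum}
\Psi(z_S)+\frac\gamma4\sum_{t<S}\|a_t\|^2\le\Psi(z_0)+X+C\gamma\mu\sum_{t<T}(1+\|\nu_t\|^2).
\end{equation}

Consider the event $\gE=\{X\le1,\ \sum_{t<T}\|\nu_t\|^2\le6ds^2T\}$. Since $\gamma\mu T\le2c$, on $\gE$ the right side of (\ref{eq:sum}) is at most $\frac94(1+\Delta)+1+Cc\le R$ for small $c$. Thus $\Psi(z_S)\le R$, which forces $S=T$. By (\ref{eq:sum}) and Lemma~\ref{lem:err}, on $\gE$ and for small $c$,
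\begin{equation}\label{eq:good}
\frac1T\sum_{t<T}\|\nabla\Ls(w_t)\|^2\le\frac2T\sum_{t<T}\|a_t\|^2+C\mu\le\frac{8R}{\gamma T}+Cc\eps\le(8R+1)\eps .
\end{equation}

\emph{The probability of $\gE^c$.} Given $\gF_t$, on $\{t<S\}$, the vector $\zeta_t$ is the sum of two independent centered vectors. One is Gaussian with covariance at most $s^2I$, and the other has norm at most $C\sqrt N$. Hoeffding's lemma states that $\E e^Y\le e^{h^2/2}$ whenever $\E Y=0$ and $|Y|\le h$. So there is a constant $C_1$, of the same kind as $C$, such that on $\{t<S\}$,
\[
\E[e^{\langle y,\zeta_t\rangle}\mid\gF_t]\le e^{C_1N\|y\|^2}\qquad\text{for every $\gF_t$-measurable $y$.}
\]
Take $\kappa=1/(4C_1\mu)$ and $y=-\kappa\gamma a_t$. The exponent on the right is then $\kappa\gamma\|a_t\|^2/4$, so successive conditioning gives $\E e^{\kappa X}\le1$. Also $\E e^{\|\nu_t\|^2/(4s^2)}=2^{d/2}$. By Markov's inequality and $T\ge1/\mu$,
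\[
\Pr(\gE^c)\le e^{-\kappa}+\big(2^{1/2}e^{-3/2}\big)^{dT}\le e^{-\kappa}+e^{-T}\le2e^{-1/(Cc\eps)} .
\]

\emph{The contribution of $\gE^c$.} Let $x_t=1+\max_{k\le t}\|w_k-w_0\|$. By Proposition~\ref{prop:lip}(c), both $\|m_t\|$ and $\|\nabla\Ls(w_t)\|$ are at most $Cx_t$ on every trajectory. Hence $x_{t+1}\le(1+C\gamma)x_t+\gamma\|\nu_t\|$, and so $x_T\le e^{C\gamma T}(1+\gamma\sum_{t<T}\|\nu_t\|)$. Since $\gamma T\le2/\eps$, Minkowski's inequality gives $\E x_T^4\le e^{C/\eps}$. By the Cauchy--Schwarz inequality, for $t<T$ and small $c$,
\[
\E\big[\mathbf 1_{\gE^c}\|\nabla\Ls(w_t)\|^2\big]\le\exp\Big(\frac C\eps-\frac1{Cc\eps}\Big)\le e^{-1/\eps}\le\eps .
\]
Adding this to (\ref{eq:good}) gives the bound $(8R+2)\eps\le42(1+\Delta)\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The inner steps are $u_{k+1}=u_k-\alpha\tanh u_k$, and $(1-\alpha)^K\ge7/8$. So $|u_K|\ge\frac78|w|$, the factor $J$ of Appendix~\ref{app:lip} lies in $[\frac78,1]$, and
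\[
\tfrac78\tanh\big(\tfrac78|w|\big)\le|\Ls'(w)|=|G_i(w)|\le1 .
\]
At $w_0=1$ this gives $|\Ls'(w_0)|^2>1/3$, which settles $t=0$. It also gives $v_t\le1$ for all $t$. Given $\gF_t$, the iterate $w_{t+1}$ is therefore Gaussian with standard deviation at least $r=\eta s/\sqrt{1+\lambda}$. Its density is at most $1/(r\sqrt{2\pi})$, so $\Pr(|w_{t+1}|\ge r/2)\ge1/2$. Consequently,
\[
\E|\Ls'(w_{t+1})|^2\ge\tfrac{49}{128}\tanh^2\big(\tfrac{7r}{16}\big)\ge\tfrac13\tanh^2\big(\tfrac r3\big),
\]
as claimed. \qed

\end{document}
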